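# Tensor Discriminant Analysis with Incomplete Training and Test Tensors: Statistical and Computational Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensors that are incomplete during training are usually incomplete at prediction time too. Existing theory for tensor discriminant analysis assumes a complete test tensor and a large number $n_0$ of joint observations of every pair of entries on a fiber. We remove both assumptions and allow an arbitrary, unknown mechanism that is missing completely at random. Consider $n$ tensors with $d$ entries, largest side $d_*$, unknown Kronecker covariance, and a Tucker discriminant tensor with $\mathrm{DF}$ degrees of freedom. Up to one logarithm, the minimax excess misclassification risk is
$$\frac{\mathrm{DF}}{n}+\frac{d+d_*^2}{n+dn_0},$$
truncated at one. No eigengap or incoherence condition is needed. We give a polynomial-time classifier that is consistent under every mechanism from $\widetilde O(d+d_*^2)$ samples. This sample size is optimal, whereas an unstructured covariance requires order $d^2$. We also show that missingness creates a computational barrier. If the midpoint of the class means is known, $\widetilde O(\mathrm{DF}+d_*^2)$ samples suffice statistically, but a low-degree lower bound persists up to order $d$. The main tool is a semidefinite relaxation of Kronecker products whose Gaussian complexity is small for every design.

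**Keywords:** tensor classification; missing data; Kronecker covariance; minimax rate; sum of squares; statistical-computational gap

## 1 Introduction

Tensor linear discriminant analysis (LDA) succeeds in high dimensions because of two structures. The covariance is a Kronecker product of mode-wise matrices, and the discriminant tensor is sparse or has low rank. With complete data the covariance is a minor nuisance, since each tensor supplies many fibers from which to estimate each factor.

Chen, Han and Li (2024) extended tensor LDA to incomplete training data. They obtained the excess risk $\mathrm{DF}/n_0$, where $n_0$ is the smallest number of joint observations of two entries on a fiber. Their rule applies to a fully observed test tensor, and their covariance bound assumes $n_0\asymp n$. At bounded class separation, their signal condition also forces $n_0\gtrsim d/\min_m d_m$.

In this paper the test tensor is masked by the same mechanism as the training tensors. On an observed set $S$, the optimal discriminant is $\Sigma_{SS}^{-1}\mathcal D_S$, where $\mathcal D$ is the mean difference. In general $\Sigma_{SS}$ is not a Kronecker product, this discriminant does not have low rank, and $S$ never occurs in the training data. When $n_0=0$, the mode-wise covariances need not even be identifiable. We determine how many samples this problem requires, with and without a limit on computation.

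### 1.1 Our Contribution

*Methodology.* We construct a polynomial-time classifier that needs no knowledge of the mechanism and no lower bound on any observation probability. It learns only the action of the covariance on the vectors met while solving the discriminant equation. Each action is fitted by least squares over a semidefinite relaxation of the set of Kronecker products.

*Theory.* We establish the minimax rate for all $n$ and $n_0$, a risk bound for the classifier, and a low-degree lower bound. The table gives the resulting sample sizes for consistency, up to logarithms, for equal sides $d_*$, order $M\ge2$ and bounded ranks.

| Setting | Any classifier | Polynomial time |
|---|---|---|
| $n_0\gg\log^2(nd)$ | $d_*$ | $d_*^{M/2}$ |
| Any mechanism, known midpoint | $d_*^2$ | $d_*^M$ |
| Any mechanism | $d_*^M$ | $d_*^M$ |

The middle column is necessary and sufficient, and the last column is sufficient. Necessity in the last column is unconditional in the third row and holds in the low-degree sense in the second. In the first row it is the usual conjectured threshold of tensor PCA (Zhang and Xia, 2018). Thus, with a known midpoint, arbitrary missingness squares both sample sizes.

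### 1.2 Related Work

The closest work is Chen, Han and Li (2024), from which we take the model and the generalized mode-wise covariance estimator. Complete-data tensor LDA is studied by Pan, Mai and Zhang (2019) and Chen, Han and Li (2025). Cai and Zhang (2019) treat sparse vector LDA with incomplete training data. Kronecker covariance estimation is analyzed by Franks et al. (2021) for complete tensors and by Zhou (2020) for randomly masked matrices.

For incomplete test vectors, Reyero Lobo et al. (2024) obtain the rate $\sqrt{d/n}$ for LDA with known covariance and independently missing coordinates. Ayme et al. (2022) study regression fitted separately on each pattern. Le Morvan et al. (2020) approximate $\Sigma_{SS}^{-1}$ by masked Neumann iterations. We use the same iteration, but fit each step by a convex program with a finite-sample guarantee. Computational limits with missing data have been studied under nonrandom contamination (Verchand et al., 2026) and for clustering with independent masks (Even, 2026). The barrier found here arises with labeled data, known means and a known random mechanism.

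Our relaxation follows the sum-of-squares approach of Hopkins, Shi and Steurer (2015) and Barak and Moitra (2016). Theorem 4.1 is a noncommutative counterpart of semirandom XOR refutation (Abascal, Guruswami and Kothari, 2021): contractions replace sign vectors, and arbitrary vectors replace clauses. The Cauchy–Schwarz step and the heavy/light split adapt ideas from these works, and smoothing by marginals appears in Foygel et al. (2011). For two factors, efficient relaxations follow from the noncommutative Grothendieck inequality (Naor, Regev and Vidick, 2013). Merging the modes of a cubic third-order tensor into two factors costs $d_*^4$ samples, whereas we reach $d_*^3$.

### 1.3 Organization

Section 2 states the model, Section 3 the classifier, and Section 4 the results. Section 5 concludes. Appendix A proves the theorems using the lemmas of Appendix B.

## 2 Tensor Classification

### 2.1 Preliminaries

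Fix an order $M\ge1$, sides $d_m\ge3$ and ranks $r_m\ge1$. Put $d=\prod_m d_m$, $d_{-m}=d/d_m$, $d_*=\max_m d_m$ and $r=\prod_m r_m$. As for any Tucker rank, $r_m\le\min(d_m,r/r_m)$. Let
$$\mathrm{DF}=r+\sum_m d_mr_m,\qquad L=\log(nd).$$

We identify tensors with vectors in $\mathbb R^d$. The norm $\|\cdot\|$ is Euclidean for vectors and tensors and spectral for matrices. A contraction is a matrix of norm at most one. A fiber is a set of entries obtained by varying one index. The coordinate projection onto a set $S$ of entries is $P_S$. Positive constants $C,c$, and those implicit in $\lesssim$, depend only on $M$ and the parameter $\kappa$ below.

### 2.2 Classification with Incomplete Test Tensors

Let $Y$ be uniform on $\{-1,1\}$ and
$$\mathcal X=\mathcal M+\tfrac12Y\mathcal D+\xi,\qquad \xi\sim N(0,\Sigma),\qquad \Sigma=\Sigma_1\otimes\cdots\otimes\Sigma_M,$$
with $\xi$ independent of $Y$. The observed set $S$ has an unknown law $\mathcal G$ and is independent of $(\mathcal X,Y)$. We receive $n$ independent copies of $(S,\mathcal X_S,Y)$ and predict the label of a new pair $(S,\mathcal X_S)$.

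The Bayes rule is the sign of
$$\ell_S(\mathcal X)=\langle\mathcal B_S,\mathcal X-\mathcal M\rangle,\qquad \mathcal B_S=\Sigma_{SS}^{-1}\mathcal D_S,$$
where $\mathcal B_S$ is extended by zero outside $S$. Its error given $S$ is $\mathbb P\{N(0,1)>\Delta_S/2\}$, with $\Delta_S^2=\langle\mathcal B_S,\mathcal D\rangle$. We write $\mathcal E(\delta)$ for the error of a classifier $\delta$ minus the Bayes error, and $\mathcal E(\delta\mid S)$ for its conditional version.

For $\kappa\ge2^M$ and $\gamma\in[0,1]$, let $\mathcal H(\gamma)$ consist of all $(\mathcal M,\mathcal D,\Sigma,\mathcal G)$ such that:

1. The eigenvalues of $\Sigma$ lie in $[\kappa^{-1},\kappa]$. The tensor $\Sigma^{-1}\mathcal D$, or equivalently $\mathcal D$, has Tucker rank at most $(r_1,\dots,r_M)$.
2. $\|\mathcal D\|\le\kappa$, and $\|P_S\mathcal D\|\ge\kappa^{-1}$ almost surely.
3. $\mathbb P(I,J\in S)\ge\gamma$ for all entries $I,J$ on a common fiber, including $I=J$.

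Set $n_0=n\gamma$. The third condition is empty when $\gamma=0$. The midpoint $\mathcal M$ is unrestricted. We write $\mathcal H_0$ for the subclass of $\mathcal H(0)$ with known midpoint $\mathcal M=0$.

## 3 Tensor LDA with a Semidefinite Kronecker Relaxation

### 3.1 Relaxing Kronecker Products

Consider factors of shapes $p_m\times q_m$ with $q_m\le p_m$. Let $s_m=p_mq_m$, $s=\prod_m s_m\ge2$ and $s_*=\max_m s_m$. Take the first mode at which the running product of the $s_m$ exceeds $\sqrt s$, and call it group $A$. The earlier and the later modes form two more groups, named $B$ and $C$ so that
$$s_A\le s_*,\qquad s_C\le s_B\le\sqrt s.$$
A group subscript denotes the product over the group, and an empty group has shape $1\times1$.

Let $\mathbf A,\mathbf B,\mathbf C$ be matrices of indeterminates with the shapes of the three groups. Call a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most four *feasible* if:

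- $\widetilde{\mathbb E}1=1$, $\widetilde{\mathbb E}f^2\ge0$ whenever $\deg f\le2$, and $\widetilde{\mathbb E}z^4\le1$ for each indeterminate $z$;
- $\widetilde{\mathbb E}W^\top W\preceq\mathbf I$ for $W\in\{\mathbf A,\mathbf B,\mathbf A\otimes\mathbf C,\mathbf B\otimes\mathbf C\}$;
- $\|\widetilde{\mathbb E}[\mathbf A\otimes\mathbf B\otimes\mathbf C]\|\le1$.

With the modes restored to their original order, define
$$\mathcal K=\{\widetilde{\mathbb E}[\mathbf A\otimes\mathbf B\otimes\mathbf C]:\widetilde{\mathbb E}\text{ feasible}\}.$$
This is a compact, convex, symmetric set of contractions. Point evaluations show that it contains every Kronecker product of contractions. We write $\mathcal K_{\rm vec}$ for shapes $d_m\times1$ and $\mathcal K_{\rm mat}$ for shapes $d_m\times d_m$. In particular, $\Sigma/\kappa\in\mathcal K_{\rm mat}$.

Feasibility is a semidefinite constraint of size $s^{O(1)}$, and all feasible moments lie in $[-1,1]$. The moments of independent uniform variables on $[-1/(2s),1/(2s)]$ satisfy the inequalities with slack $s^{-O(1)}$. The convex programs below can therefore be solved to additive accuracy $1/n$ in polynomial time. This accuracy changes none of our bounds.

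### 3.2 Generalized Sample Estimators

Split the data into four batches of size $n'=\lfloor n/4\rfloor$.

**Midpoint (batch 1).** Let $\Gamma$ be the set of entries observed at least once. For $I\in\Gamma$, let $\widehat{\mathcal M}_I$ be the average of the observed values. Set it to zero otherwise.

**Mean difference (batch 2).** Let $\bar Y_I$ be the average label among samples containing $I$, or zero if there are none. Put
$$y_{tI}=(Y_t-\bar Y_I)1\{I\in S_t\},\qquad w_I=\sum_t y_{tI}^2,\qquad Z_I=2\sum_t y_{tI}\mathcal X_{tI}.$$
With $\|v\|_w^2=\sum_I w_Iv_I^2$, define
$$\widehat{\mathcal D}\in\arg\min\big\{\|v\|_w^2-2\langle Z,v\rangle:\ v\in\kappa\sqrt r\,\mathcal K_{\rm vec},\ \|v\|\le\kappa\big\}.\tag{1}$$

**Mode-wise covariances (batch 3).** For two entries on a fiber, take their unbiased sample covariance among the samples with $Y=1$ that contain both. Averaging over all mode-$m$ fibers gives a $d_m\times d_m$ matrix $\widehat\Sigma_m$. Set
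$$\widehat\Sigma=(\operatorname{tr}\widehat\Sigma_1/d_1)^{1-M}\,\widehat\Sigma_1\otimes\cdots\otimes\widehat\Sigma_M.\tag{2}$$
Replace it by $\mathbf I$ if it is undefined or has an eigenvalue below $1/(2\kappa)$.

### 3.3 Pattern-Wise Discriminant Tensors

A family of estimates $\widehat{\mathcal B}_S$, each supported on $S$, defines the classifier
$$\widehat\delta(S,\mathcal X_S)=\operatorname{sign}\langle\widehat{\mathcal B}_{S\cap\Gamma},\mathcal X-\widehat{\mathcal M}\rangle.\tag{3}$$
Estimator (2) is useless when $n_0$ is small, so we build a second candidate that avoids it.

> **Algorithm 1.** Input: the sample, $\kappa$ and $r$.
>
> 1. Compute $\Gamma,\widehat{\mathcal M},\widehat{\mathcal D},\widehat\Sigma$. The *plug-in candidate* is $\widehat{\mathcal B}_S=\widehat\Sigma_{SS}^{-1}\widehat{\mathcal D}_S$.
> 2. Divide batch 3 into $j_*=\lceil\kappa^2L\rceil$ equal parts, discarding any remainder. Put $S_t'=S_t\cap\Gamma$ and $x_t=P_{S_t'}(\mathcal X_t-\widehat{\mathcal M}-Y_t\widehat{\mathcal D}/2)$.
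> 3. Set $v_0\equiv0$. For $j=0,\dots,j_*-1$, use a fresh part to compute
> $$\widehat K_j\in\arg\min_{K\in\mathcal K_{\rm mat}}\sum_t\big\|P_{S_t'}Kv_j(S_t')-\kappa^{-1}\langle x_t,v_j(S_t')\rangle x_t\big\|^2.$$
> Let $v_{j+1}(S)$ be the projection of $v_j(S)-P_S\widehat K_jv_j(S)+\kappa^{-1}P_S\widehat{\mathcal D}$ onto the ball of radius $\kappa^2$.
> 4. The *iterative candidate* is $\widehat{\mathcal B}_S=v_{j_*}(S)$.
> 5. Return rule (3) for the candidate with fewer errors on batch 4.

The functions $v_j$ are stored through the matrices $\widehat K_j$. Both training and prediction take time polynomial in $n$ and $d$.

## 4 Theoretical Results

The first result controls the relaxation for an arbitrary design.

**Theorem 4.1 (Gaussian complexity).** *Let $v_1,\dots,v_N$ be any vectors and $g_1,\dots,g_N$ independent standard Gaussian vectors. For an absolute constant $C$,*
$$\mathbb E\sup_{K\in\mathcal K}\Big|\sum_t\langle g_t,Kv_t\rangle\Big|\le C\big(s_*+\sqrt s\log s\big)^{1/2}\Big(\sum_t\|v_t\|^2\Big)^{1/2}.$$

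For $\mathcal K_{\rm mat}$, the squared factor is of order $d_*^2+d\log d$. For the set of all contractions it can be of order $d^2$. Uniformity in the design matters because the vectors $v_j(S)$ depend on the unknown mechanism.

**Theorem 4.2 (Upper bound in polynomial time).** *Uniformly over $\gamma\in[0,1]$ and $\mathcal H(\gamma)$, Algorithm 1 satisfies*
$$\mathbb E\,\mathcal E(\widehat\delta)\le CL\left[\min\left\{\frac dn,\sqrt{\frac{r(\sqrt d+d_*)}n}\right\}+\sqrt{\frac{d+d_*^2}{n+dn_0}}\right].$$

Hence $n\gg(d+d_*^2)L^2$ gives consistency for every mechanism and every rank. If $d_*^2\le d$, it is also enough that $n\gg r\sqrt d\,L^2$ and $n_0\gg L^2$.

**Theorem 4.3 (Minimax misclassification rate).** *Let*
$$\rho=\frac{\mathrm{DF}}n+\frac{d+d_*^2}{n+dn_0}.$$
*For all $n\ge1$ and $\gamma\in[0,1]$,*
$$c\min(1,\rho)\le\inf_{\widehat\delta}\sup_{\mathcal H(\gamma)}\mathbb E\,\mathcal E(\widehat\delta)\le C\min(1,L\rho).$$
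*The same bounds hold over $\mathcal H_0$ with $\rho$ replaced by $(\mathrm{DF}+d_*^2)/n$.*

**Remark 1.** If $d_*^2\le d$, $n\le d$ and $n_0\ge1$, then $\rho\asymp\mathrm{DF}/n+1/n_0$. The costs of dimension and missingness add. This does not conflict with the lower bound $\mathrm{DF}/n_0$ of Chen, Han and Li (2024), which concerns a complete test tensor. Taking $M=1$ and $\gamma=0$ shows that an unstructured covariance requires $n\gtrsim d^2$.

**Remark 2.** The lower bound on $\|P_S\mathcal D\|$ is a margin condition. The upper bounds use it only in Lemma B.1. If it fails with probability $\epsilon$, they increase by at most $\epsilon$. If it is dropped altogether, the first inequality of that lemma gives the square roots of the stated bounds. The sufficient conditions for consistency are then unchanged.

Over $\mathcal H_0$, Algorithm 1 uses about $d$ samples although $\mathrm{DF}+d_*^2$ suffice statistically. We examine this gap in the low-degree framework (Kunisky, Wein and Bandeira, 2019). For two laws $\mathbb P_n,\mathbb Q_n$ of the training sample, let
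$$\mathrm{Adv}_D=\sup\{\mathbb E_{\mathbb P_n}f:\ \mathbb E_{\mathbb Q_n}f=0,\ \mathbb E_{\mathbb Q_n}f^2\le1\}.$$
Here $f$ is a polynomial of degree at most $D$ in the observed values. Its coefficients may depend arbitrarily on all masks and labels.

**Theorem 4.4 (Low-degree lower bound).** *There are a point of $\mathcal H_0$ and a prior on $\mathcal H_0$, with a common mechanism and a common rank-one $\mathcal D$, whose respective sample laws $\mathbb Q_n$ and $\mathbb P_n$ satisfy the following.*

*(i) Suppose a procedure has expected excess risk at most $\epsilon$ on $\mathcal H_0$ from $n$ samples. With polynomial overhead it yields a test of $\mathbb Q_{2n}$ against $\mathbb P_{2n}$ whose two errors sum to at most $C\epsilon+2e^{-cn}$.*

*(ii) If $nD^{M-1}\le cd$, then $\mathrm{Adv}_D^2\le CnD^{M-1}/d$.*

**Remark 3.** If $n\le d^{1-\eta}$ for fixed $\eta>0$, consistent classification would solve a testing problem on which polynomials of degree $d^{\eta/M}$ have vanishing advantage. The theorem is unconditional. For general polynomial-time algorithms it is evidence of hardness, not a proof.

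## 5 Conclusion

When test tensors are incomplete, the Kronecker covariance is no longer a minor nuisance. It can dominate the minimax risk, and it creates a low-degree barrier even when everything else is known. Algorithm 1 attains the optimal sample size for consistency under arbitrary mechanisms, up to logarithms.

Our results assume equal priors and a bounded condition number. The polynomial-time risk bound decays as $n^{-1/2}$, while the minimax risk decays as $n^{-1}$. We do not know whether the latter rate can be attained efficiently under every mechanism.

# Supplementary Material

## A Proofs of the Main Theorems

### A.1 Proof of Theorem 4.1

Implicit constants in this proof are absolute. Symmetry of $\mathcal K$ lets us drop the absolute value. The law of the process depends only on $\sum_t v_tv_t^\top$. We may thus assume $N\le q:=q_Aq_Bq_C$ and $\sum_t\|v_t\|^2=1$. All matrices below then have dimensions $s^{O(1)}$.

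Index the rows of $\mathbf A,\mathbf B,\mathbf C$ by $i,j,k$ and their columns by $a,b,c$. With $\psi_{abct}=(v_t)_{abc}$, we must bound $\mathbb E\sup_{\widetilde{\mathbb E}}\widetilde{\mathbb E}F_\psi$, where
$$F_\psi=\sum g_{ijkt}\mathbf A_{ia}\mathbf B_{jb}\mathbf C_{kc}\psi_{abct}.$$

For an array $\psi$ and a subset $\mathcal I$ of its indices, put $\psi_{[\mathcal I]}=\mathrm{mat}_{\mathcal I}(\psi)\mathrm{mat}_{\mathcal I}(\psi)^\top$, where the unfolding has rows indexed by $\mathcal I$. Its trace is the squared Euclidean norm of $\psi$, and complementary subsets give equal spectral norms. Applying a matrix $R$ to the indices $\mathcal I$ changes it to $R\psi_{[\mathcal I]}R^\top$. Applying $R$ to other indices gives a matrix $\preceq\|R\|^2\psi_{[\mathcal I]}$.

For vectors $x,y$ of polynomials of degree at most two, and each $W$ in the definition of feasibility,
$$\widetilde{\mathbb E}\,x^\top Gy\le\|G\|\big(\widetilde{\mathbb E}\|x\|^2\,\widetilde{\mathbb E}\|y\|^2\big)^{1/2},\qquad \widetilde{\mathbb E}\|WR\|_{\rm F}^2\le\|R\|_{\rm F}^2.\tag{4}$$

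Set $\theta=\sqrt s/(p_Bq)$. Let the $h\le1/\theta$ columns of $O$ be orthonormal eigenvectors of $\psi_{[ac]}$ for the eigenvalues exceeding $\theta$. Split $\psi$ into the heavy part $OO^\top\psi$ and the remaining light part. Since $F_\psi$ is linear in $\psi$, we treat them separately.

**Step I. The heavy part.** Suppose $h\ge1$ and write $\chi=O^\top\psi$, with indices $e,b,t$. Put
$$\alpha=\chi_{[e]}+\mathbf I/h,\qquad\beta=\chi_{[b]}+\mathbf I/q_B,\qquad\widetilde\chi=(\alpha^{-1/2}\otimes\beta^{-1/2})\chi.$$
Both $\alpha$ and $\beta$ have trace at most $2$. Also $\|\widetilde\chi_{[e]}\|\le q_B$ and $\|\widetilde\chi_{[b]}\|\le h$. The heavy polynomial equals
$$\operatorname{vec}\{(\mathbf A\otimes\mathbf C)O\alpha^{1/2}\}^\top G\operatorname{vec}(\mathbf B\beta^{1/2}),\qquad G_{(i,k,e),(j,b)}=\sum_t g_{ijkt}\widetilde\chi_{ebt}.$$
By (4), its value under $\widetilde{\mathbb E}$ is at most $2\|G\|$. Moreover,
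$$\|\mathbb EGG^\top\|=p_B\|\widetilde\chi_{[e]}\|\le s_B\le\sqrt s,\qquad \|\mathbb EG^\top G\|=p_Ap_C\|\widetilde\chi_{[b]}\|\le p_Ap_C/\theta=\sqrt s.$$
Lemma B.7 gives $\mathbb E\|G\|\lesssim(\sqrt s\log s)^{1/2}$.

**Step II. Reduction of the light part to a matrix norm.** From now on $\psi$ denotes the light part, so $\|\psi\|\le1$ and $\|\psi_{[ac]}\|\le\theta$. Let $\rho_A=\psi_{[a]}+\mathbf I/q_A$, and define $\rho_B,\rho_C$ likewise. Put $\phi=\rho_A^{-1/2}\psi$, so that $\phi_{[a]}\preceq\mathbf I$. Define
$$f_{ia}(g)=\sum g_{ijkt}\mathbf B_{jb}\mathbf C_{kc}\phi_{abct},\qquad Q(g,g')=\widetilde{\mathbb E}\sum_{i,a}f_{ia}(g)f_{ia}(g').$$
Since $F_\psi=\langle\mathbf A\rho_A^{1/2},f(g)\rangle$, (4) gives $\widetilde{\mathbb E}F_\psi\le\sqrt{2Q(g,g)}$. For each fixed feasible functional, (4) also gives $\mathbb EQ(g,g)\le p_A\|\phi\|^2\le s_A$.

Let $g'$ be an independent copy of $g$. The form $Q$ is symmetric, so $Q(g,g)-Q(g',g')=Q(g+g',g-g')$. Jensen's inequality and rotation invariance yield
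$$\mathbb E\sup Q(g,g)\le s_A+2\,\mathbb E\sup Q(g,g').\tag{5}$$

Define the array $\Phi_{bctb'c't'}=\sum_a\phi_{abct}\phi_{ab'c't'}$. Its squared Euclidean norm is $\|\phi_{[a]}\|_{\rm F}^2\le q_A$, and $\Phi_{[bc']}=\Phi_{[b'c]}$ by symmetry. Put
$$\sigma=\Phi_{[bc']}/q_A+\rho_B\otimes\rho_C.$$
Then $\operatorname{tr}\sigma\le5$ and $\|\sigma^{-1}\|\le q_Bq_C$. Obtain $\widetilde\Phi$ by applying $\sigma^{-1/2}$ to both index pairs $(b,c')$ and $(b',c)$ of $\Phi$. With $x=\operatorname{vec}\{(\mathbf B\otimes\mathbf C)\sigma^{1/2}\}$,
$$Q(g,g')=\widetilde{\mathbb E}\,x^\top\mathbf Zx\le5\|\mathbf Z\|,\qquad \mathbf Z_{(j,k',b,c'),(j',k,b',c)}=\sum_{i,t,t'}g_{ijkt}\,g'_{ij'k't'}\,\widetilde\Phi_{bctb'c't'}.\tag{6}$$

**Step III. The four flattenings.** We apply Lemma B.7 to $\mathbf Z$. Its coefficient array is the tensor product of $\widetilde\Phi$ and five identity matrices, one for each of $i,j,k,j',k'$. In a flattening, an identity of size $p$ contributes the factor $\sqrt p$ if both its indices are on the same side, and $1$ otherwise. The four norms are:

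| Gaussian indices placed with the rows | Norm |
|---|---|
| both | $(p_Ap_Bp_C\lVert\widetilde\Phi_{[b'c]}\rVert)^{1/2}$ |
| neither | $(p_Ap_Bp_C\lVert\widetilde\Phi_{[bc']}\rVert)^{1/2}$ |
| $g$ only | $p_B\lVert\widetilde\Phi_{[bc't]}\rVert^{1/2}$ |
| $g'$ only | $p_C\lVert\widetilde\Phi_{[bc't']}\rVert^{1/2}$ |

We have $\widetilde\Phi_{[bc']}\preceq\|\sigma^{-1}\|\sigma^{-1/2}\Phi_{[bc']}\sigma^{-1/2}\preceq q\mathbf I$. Hence the first two norms are at most $\sqrt s$.

In the last two, the pair $(b,c')$ lies on the row side and $(b',c)$ on the column side. Since $\sigma^{-1/2}(\rho_B\otimes\rho_C)^{1/2}$ is a contraction, replacing $\sigma$ by $\rho_B\otimes\rho_C$ can only increase these norms. Put $\widetilde\phi=(\rho_A\otimes\rho_B\otimes\rho_C)^{-1/2}\psi$. After the replacement, each unfolding has the form $\sum_aR_a\otimes R_a^\top$. Here $R_a$ is slice $a$ of $\widetilde\phi$, with rows $(b,t)$ in the third case and rows $b$ in the fourth.

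Writing $R_a\otimes R_a^\top=(R_a\otimes\mathbf I)(\mathbf I\otimes R_a^\top)$ and multiplying block matrices gives
$$\Big\|\sum_aR_a\otimes R_a^\top\Big\|\le\Big\|\sum_aR_aR_a^\top\Big\|.$$
The third norm is therefore at most
$$p_B\|\widetilde\phi_{[bt]}\|=p_B\|\widetilde\phi_{[ac]}\|\le p_Bq\theta=\sqrt s.$$
The fourth is at most $p_C\|\widetilde\phi_{[b]}\|\le p_Cq_Aq_C=s_Cq_A\le\sqrt s$, because $s_C\le s_B$ and $q_A\le p_A$.

Thus $\mathbb E\|\mathbf Z\|\lesssim\sqrt s\log s$. By (5) and (6), the light part contributes $\lesssim(s_A+\sqrt s\log s)^{1/2}$. ∎

Theorem 4.1 also applies, with an extra factor $\sqrt\lambda$, to independent centered Gaussian $g_t$ with covariances $\preceq\lambda\mathbf I$. To see this, add independent Gaussian vectors that complete each covariance to $\lambda\mathbf I$, and use Jensen's inequality.

### A.2 Proof of Theorem 4.2

We may assume $n\ge CL$, since the bound is otherwise trivial. Expectations below include an independent test pattern $S$.

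**Step I. The case $dn_0\ge n$.** For any $\widehat\Sigma\succeq\mathbf I/(2\kappa)$ and $\|\widehat{\mathcal D}\|\le\kappa$, the plug-in candidate has norm at most $2\kappa^2$. The resolvent identity gives
$$\|\widehat{\mathcal B}_S-\mathcal B_S\|\lesssim\|P_S(\widehat{\mathcal D}-\mathcal D)\|+\min\{1,\|(\widehat\Sigma-\Sigma)_{SS}\|\}.\tag{7}$$
This candidate does not use batch 1. By Lemmas B.2 and B.4, its expected excess risk is
$$\lesssim\mathbb E\|P_S(\widehat{\mathcal D}-\mathcal D)\|^2+L\frac{d+d_*^2}{dn_0}.\tag{8}$$
Lemma B.3 and $\min(1,x)\le\sqrt x$ give the claimed bound for this candidate.

**Step II. The case $dn_0<n$.** Put $\varepsilon=L\sqrt{(d+d_*^2)/n}$. We may assume that $\varepsilon$ is smaller than a suitable constant. Each part of batch 3 then has size $\gtrsim n/L$.

Condition on batches 1 and 2 and on the earlier parts. Then $x_t=P_{S_t'}\xi_t+b_t$, where
$$b_t=P_{S_t'}\{\mathcal M-\widehat{\mathcal M}+Y_t(\mathcal D-\widehat{\mathcal D})/2\}.$$
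The triple $(S_t',v_j(S_t'),b_t)$ is independent of $\xi_t$. Lemmas B.2 and B.3 give $\mathbb E\|b_t\|^2\lesssim Ld/n$ unconditionally. Apply Lemma B.5 conditionally and average. With $S'=S\cap\Gamma$,
$$\mathbb E\|P_{S'}(\widehat K_j-\Sigma/\kappa)v_j(S')\|^2\lesssim\varepsilon\qquad\text{for every }j.$$

Let $v^*=\Sigma_{S'S'}^{-1}\widehat{\mathcal D}_{S'}$, which has norm at most $\kappa^2$. The eigenvalues of $\Sigma_{S'S'}/\kappa$ lie in $[\kappa^{-2},1]$, and projection onto a ball is nonexpansive. Hence
$$\|v_{j+1}(S')-v^*\|\le(1-\kappa^{-2})\|v_j(S')-v^*\|+\|P_{S'}(\widehat K_j-\Sigma/\kappa)v_j(S')\|.$$
Minkowski's inequality gives $\mathbb E\|v_{j_*}(S')-v^*\|^2\lesssim e^{-2L}+\varepsilon$. On $\{S\subset\Gamma\}$ we also have $\|v^*-\mathcal B_S\|\le\kappa\|P_S(\widehat{\mathcal D}-\mathcal D)\|$. By Lemmas B.2 and B.3, the iterative candidate has expected excess risk $\lesssim\varepsilon$.

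**Step III. Selection.** By Hoeffding's inequality, choosing between the two candidates costs at most $Cn^{-1/2}$ in expectation. This is absorbed because $(d+d_*^2)/(n+dn_0)\ge1/(2n)$. ∎

### A.3 Proof of Theorem 4.3

**Step I. Upper bounds.** Again assume $n\ge CL$. In (1), minimize instead over the tensors of norm at most $\kappa$ and Tucker rank at most $(r_1,\dots,r_M)$. If $dn_0\ge n$, combine (8) with Lemma B.3. If $dn_0<n$, use the covariance estimator of Lemma B.6, and combine (7) with Lemmas B.2 and B.3.

Over $\mathcal H_0$, take $\widehat{\mathcal M}=0$ and let $\Gamma$ contain all entries. Then (7) and Lemmas B.1, B.3 and B.6 give the result.

**Step II. A family of mechanisms.** Choose powers of two $k_m$ with $3k_m\le d_m$, and disjoint sets $T_m,U_m,W_m\subset[d_m]$ of size $k_m$. Let $H_m$ be the Sylvester–Hadamard matrix of size $k_m$, scaled to be orthogonal. For $\|A_m\|\le1/4$, set
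$$\Sigma_m=\begin{pmatrix}\mathbf I&H_m/4&0\\H_m^\top/4&\mathbf I&A_m^\top\\0&A_m&\mathbf I\end{pmatrix}\oplus\mathbf I.$$
Its eigenvalues lie in $[1/2,3/2]$.

Let $T,U,W$ be the three product sets, each of size $k=\prod_m k_m$, and take $\mathcal D=k^{-1/2}1_T$. Every column of $\bigotimes_m H_m$ has at least $k/2$ positive entries. For $J\in U$, let $T_J\subset T$ index exactly $\lceil k/2\rceil$ positive entries of column $J$, and put
$$S_J=T_J\cup\{J\}\cup W.$$
The mechanism reveals everything with probability $\gamma$. Otherwise it reveals $S_J$ for a uniform $J\in U$. These parameters belong to $\mathcal H(\gamma)$ for every $\mathcal M$.

Let $h_J=4^{-M}P_{T_J}\mathcal D$. Let $a_J$ be column $J$ of $\bigotimes_m A_m$, placed on $W$, and put $u_J=h_J+a_J$. On $S_J$ the covariance is $\mathbf I+u_Je_J^\top+e_Ju_J^\top$. Direct multiplication verifies
$$\mathcal B_{S_J}=P_{T_J}\mathcal D+\lambda_J(u_J-e_J),\qquad\lambda_J=\frac{\langle h_J,\mathcal D\rangle}{1-\|h_J\|^2-\|a_J\|^2}\ge\frac{4^{-M}}2.\tag{9}$$
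Thus the Bayes rule puts constant weight on a rarely observed entry $J$ and on its covariance column $a_J$.

**Step III. Lower bounds.** We apply Lemmas B.8 and B.9 to three families. In each, $c$ is sufficiently small. For covariances with spectra in $[\kappa^{-1},\kappa]$, the Gaussian KL divergence is $\lesssim\|\mu-\mu'\|^2+\|\Sigma-\Sigma'\|_{\rm F}^2$.

*(a) Mean difference.* Use complete observations, $\Sigma=\mathbf I$ and $\mathcal M=0$. The Tucker class contains all tensors supported on $\prod_m[r_m]$. It also contains all tensors supported on $r_m$ mode-$m$ fibers through that block. It therefore contains a coordinate subspace of dimension $q+1\ge\max\{3,\mathrm{DF}/(M+1)\}$.

In that subspace take $\mathcal D=e_0+\epsilon\sum_{i=1}^q\omega_ie_i$, with $\omega\in\{\pm1\}^q$ and $\epsilon^2=c\min(1/q,1/n)$. Neighbors have divergence $\lesssim\epsilon^2$. Lemma B.8(i) verifies the separation in Lemma B.9 with $\alpha\asymp\epsilon^2$. The resulting lower bound is $c\min(1,\mathrm{DF}/n)$.

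If $\gamma>1/2$, then $\rho\lesssim\mathrm{DF}/n$ and we are done. Assume $\gamma\le1/2$.

*(b) Midpoint.* In Step II take each $k_m$ maximal, so $k\asymp d$, and take $A_m=0$. Let
$$\mathcal M=\epsilon\sum_{J\in U}\omega_Je_J,\qquad\epsilon^2=c\min\{1,d/(n+dn_0)\}.$$
Neighbors have divergence $\lesssim\epsilon^2(\gamma+1/k)$. By (9) and Lemma B.8(ii), each $J$ with $\omega_J\ne\omega_J'$ contributes $\gtrsim\epsilon^2/k$ to the sum of the two excess risks. Lemma B.9 with $q=k$ gives the lower bound $c\epsilon^2$.

*(c) Covariance.* Suppose $d_1=d_*$ and take $k=k_1$ maximal. For $m>1$ take $k_m=1$ and $A_m=1/4$. Let $\mathcal M=0$ and
$$A_1=\epsilon\omega,\qquad\epsilon^2=c\min\{1/k,\ k/(n+dn_0)\}.$$
Here $\omega$ ranges over the $k\times k$ sign matrices of norm at most $C\sqrt k$. A random sign matrix has expected norm $O(\sqrt k)$, so these form at least three quarters of the cube. Neighbors have divergence $\lesssim\epsilon^2(\gamma d/d_1+1/k)$.

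By (9), $\lambda_J$ and $\|\mathcal B_{S_J}\|$ do not depend on $\omega$. Apply Lemma B.8(i) with $V=\operatorname{span}(h_J,e_J,a_J,a_J')$ and average over $J$. This gives separation $\alpha\asymp\epsilon^2/k$. Lemma B.9 with $q=k^2$ gives the lower bound
$$c\epsilon^2k\asymp\min\{1,d_*^2/(n+dn_0)\}.$$

The three families prove the claim for $\mathcal H(\gamma)$. Families (a) and (c), with $\gamma=0$, prove it for $\mathcal H_0$. ∎

### A.4 Proof of Theorem 4.4

Use Step II of Section A.3 with $\gamma=0$, $\mathcal M=0$ and maximal $k_m$, so $k\asymp d$. Under $\mathbb Q$ take $A_m=0$. Under the prior take $A_m=O_m/4$, with independent Haar orthogonal matrices $O_m$. Then $\|a_J\|=4^{-M}$ for every $J$.

**Part (i).** By (9), $\Delta_{S_J}^2=\|P_{T_J}\mathcal D\|^2+\lambda_J\langle h_J,\mathcal D\rangle$. It depends neither on $J$ nor on the $O_m$, and it is larger under the prior by a positive constant. If $R_0$ is the null Bayes error, the Bayes error under the prior is thus at most $R_0-4c_0$ for a constant $c_0>0$.

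Train on $n$ samples, and reject the null if the error on the other $n$ is below $R_0-2c_0$. Under the null, every classifier has error at least $R_0$. Under the prior, Markov's inequality shows that the trained classifier has error at most $R_0-3c_0$, except with probability $\epsilon/c_0$. Hoeffding's inequality finishes the proof.

**Part (ii).** Given $J$ and $Y$, put $z=(\xi_J-\langle h_J,\xi\rangle)/(1-\|h_J\|^2)^{1/2}$. The observed values are an invertible affine function of $(\xi_{T_J},z,\xi_W)$, which is standard Gaussian under the null. Under the alternative, the only change is
$$\operatorname{Cov}(\xi_W,z)=\tilde a_J:=a_J/(1-\|h_J\|^2)^{1/2}.$$
By Mehler's formula, the likelihood ratio of one observation is
$$\sum_{\nu\ge0}\|\tilde a_J\|^\nu\,\mathsf h_\nu(z)\,\mathsf h_\nu\big(\langle\xi_W,a_J\rangle/\|a_J\|\big),$$
where the $\mathsf h_\nu$ are the orthonormal Hermite polynomials. Term $\nu$ has Hermite degree $2\nu$. For two parameter values, the null inner product of their $\nu$th terms is $\langle\tilde a_J,\tilde a_J'\rangle^\nu$.

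Draw the two values independently from the prior and set $\alpha_\nu=k^{-1}\sum_J\langle\tilde a_J,\tilde a_J'\rangle^\nu$. The squared norm of the likelihood ratio projected onto degree at most $D$ is
$$1+\mathrm{Adv}_D^2=\mathbb E\sum_{\nu_1+\dots+\nu_n\le D/2}\ \prod_{t=1}^n\alpha_{\nu_t}.$$

The matrices $R_m=O_m^\top O_m'$ are independent and Haar. For $J=(j_1,\dots,j_M)$, we have $\langle\tilde a_J,\tilde a_J'\rangle=\mu\prod_m(R_m)_{j_mj_m}$ with a constant $0<\mu\le1/2$. Treating $\nu=1$ and $\nu\ge2$ separately,
$$\sum_{\nu\ge1}|\alpha_\nu|\le\Lambda:=\frac1k\Big\{\prod_m|\operatorname{tr}R_m|+\prod_m\sum_j(R_m)_{jj}^2\Big\}.$$

For a Haar matrix $R$ of size $p$ and $l\ge1$, the moments of a spherical coordinate and Minkowski's inequality give $\|\sum_jR_{jj}^2\|_{L^l}\lesssim l$. Also $\|\operatorname{tr}R\|_{L^l}\lesssim\sqrt l$. To see this, write a standard Gaussian matrix in polar form $G=RP$. Then $\mathbb E(G\mid R)=c_pR$ with $c_p=\mathbb E\operatorname{tr}P/p$. Since $\mathbb E\operatorname{tr}P^2=p^2$ and $\mathbb E\operatorname{tr}P^4\le3p^3$, Hölder's inequality gives $c_p\gtrsim\sqrt p$. Now apply Jensen's inequality to $\operatorname{tr}G$.

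Consequently $\|\Lambda\|_{L^l}\le Cl^M/d$. Grouping the terms by the number $l$ of nonzero $\nu_t$,
$$\mathrm{Adv}_D^2\le\sum_{1\le l\le D/2}\binom nl\Big(\frac{Cl^M}d\Big)^l\le\sum_{l\ge1}\Big(\frac{C'nD^{M-1}}d\Big)^l.$$
This geometric series proves (ii). ∎

## B Technical Lemmas

Write $\pi_I=\mathbb P(I\in S)$. In the lemmas about estimators, $n\ge CL$. Entries with $\pi_I=0$ are omitted from sums that divide by $\pi_I$.

The first two lemmas convert estimation errors into excess risk.

**Lemma B.1.** *Fix $S$ and the estimates, and let $e=\|\widehat{\mathcal B}_S-\mathcal B_S\|+|\langle\widehat{\mathcal B}_S,\widehat{\mathcal M}-\mathcal M\rangle|$. The sign of $\widehat\ell=\langle\widehat{\mathcal B}_S,\mathcal X-\widehat{\mathcal M}\rangle$ has conditional excess risk at most $Ce$. If $\|P_S\mathcal D\|\ge\kappa^{-1}$, it is also at most $Ce^2$.*

*Proof.* The score $\ell=\ell_S$ is the log posterior odds, so
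$$\mathcal E(\delta\mid S)=\mathbb E\big[|\tanh(\ell/2)|\,1\{\delta\ne\operatorname{sign}\ell\}\big].\tag{10}$$
Disagreement implies $|\ell|\le|\widehat\ell-\ell|$, and $\mathbb E[(\widehat\ell-\ell)^2\mid Y]\lesssim e^2$. This proves the first bound.

For the second, condition on $Y$. Then $\ell$ is Gaussian with bounded mean and variance $\Delta_S^2\asymp1$. Gaussian regression gives $\widehat\ell-\ell=a\ell+Z$, with $Z$ independent of $\ell$, $|a|\lesssim e$ and $\mathbb EZ^2\lesssim e^2$. We may assume $|a|\le1/2$, since otherwise $e\gtrsim1$. Disagreement then implies $|\ell|\le2|Z|$. As $\ell$ has bounded density, (10) is $\lesssim\mathbb EZ^2$. ∎

**Lemma B.2.** *We have $\mathbb E\|P_{S\cap\Gamma}(\widehat{\mathcal M}-\mathcal M)\|^2\lesssim d/n$. If $\|\widehat{\mathcal B}_S\|\le2\kappa^2$ for all $S$, rule (3) satisfies*
$$\mathbb E\,\mathcal E(\widehat\delta)\lesssim\mathbb E\big[1\{S\subset\Gamma\}\|\widehat{\mathcal B}_S-\mathcal B_S\|^2\big]+d/n.$$
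*If the family $\widehat{\mathcal B}$ is independent of batch 1, the last term can be replaced by $L/n_0$.*

*Proof.* Let $n_I$ count the observations of entry $I$ in batch 1. Given the masks, $P_\Gamma(\widehat{\mathcal M}-\mathcal M)=\sum_t\Lambda_t(\mathcal X_t-\mathcal M)$, where $\Lambda_t$ is diagonal with entries $1/n_I$ on $S_t$ and zero elsewhere. Since $\operatorname{Cov}\mathcal X\preceq C\mathbf I$, this vector is centered with covariance $\preceq C\operatorname{diag}(1\{n_I>0\}/n_I)$. Also
$$\mathbb E[1\{n_I>0\}/n_I]\le2\,\mathbb E(n_I+1)^{-1}\le2/(n'\pi_I).$$
This proves the first claim. It also gives $\mathbb E\langle v,P_\Gamma(\widehat{\mathcal M}-\mathcal M)\rangle^2\lesssim\|v\|^2/n_0$ for fixed $v$.

Next, $\mathbb P(S\not\subset\Gamma)\le\sum_I\pi_Ie^{-n'\pi_I}\le d/n'$. This probability is also at most $\min(1,de^{-n'\gamma})\lesssim L/n_0$. On $\{S\subset\Gamma\}$ apply Lemma B.1. Bound its midpoint term by Cauchy–Schwarz in general, and by the fixed-$v$ estimate under independence. ∎

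The next four lemmas analyze the estimators.

**Lemma B.3.** *Estimator (1) satisfies*
$$\mathbb E\|P_S(\widehat{\mathcal D}-\mathcal D)\|^2\lesssim L\min\Big\{d/n,\sqrt{r(\sqrt d+d_*)/n}\Big\}.$$
*If the minimum is taken over the Tucker class intersected with the ball of radius $\kappa$, the bound is $L\,\mathrm{DF}/n$.*

*Proof.* The Tucker core of $\mathcal D$ has $\ell_1$ norm at most $\kappa\sqrt r$, so $\mathcal D$ is feasible in (1). We have $Z_I=w_I\mathcal D_I+\zeta_I$, where $\zeta=2\sum_t\operatorname{diag}(y_t)\xi_t$. Given masks and labels, $\zeta$ is centered Gaussian with covariance $\preceq4\kappa\operatorname{diag}(w)$, and $w_I\le n$. For $h=\widehat{\mathcal D}-\mathcal D$, optimality gives $\|h\|_w^2\le2\langle\zeta,h\rangle$. Hence
$$\|h\|_w^2\le\Psi(h):=4\langle\zeta,h\rangle-\|h\|_w^2.$$

The unconstrained maximum of $\Psi$ has mean at most $16\kappa d$. Theorem 4.1 for $\mathcal K_{\rm vec}$ also gives $\mathbb E\langle\zeta,h\rangle\lesssim\{nr(d_*+\sqrt dL)\}^{1/2}$.

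For the Tucker ball, covering the core and the loadings gives a net of mesh $1/(nd)$ and log-cardinality $\lesssim L\,\mathrm{DF}$. For fixed $h$, we have $\mathbb E\exp\{\Psi(h)/(32\kappa)\}\le1$. The maximum of $\Psi$ over the net thus has mean $\lesssim L\,\mathrm{DF}$. The Lipschitz constant of $\Psi$ on the ball is $\lesssim\|\zeta\|+n$, so discretization costs $O(1)$.

Finally, let $n_I^\pm$ be the counts of entry $I$ in the two classes. Then $w_I\ge2\min(n_I^+,n_I^-)$. By Chernoff's inequality, $n'\pi_I\le2w_I+32L$ for all $I$ with probability at least $1-1/n$. Since $\|h\|\le2\kappa$,
$$\mathbb E\sum_I\pi_Ih_I^2\lesssim(\mathbb E\|h\|_w^2+L)/n.$$
The claims follow. ∎

**Lemma B.4.** *Estimator (2) satisfies $\mathbb E\min(1,\|\widehat\Sigma-\Sigma\|^2)\lesssim L(d+d_*^2)/(dn_0)$.*

*Proof.* We may assume the right side is small, so $n_0\ge CL$. With probability at least $1-1/n$, all pair counts used in (2) satisfy $n_{IJ}-1\ge cn_0$. Condition on such masks and labels.

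The mean $\bar\Sigma_m$ of $\widehat\Sigma_m$ is the average covariance of the mode-$m$ fibers. Its eigenvalues lie in $[\kappa^{-1},\kappa]$, and substituting the $\bar\Sigma_m$ into (2) gives $\Sigma$.

For a unit vector $v$, $v^\top\widehat\Sigma_mv$ is a quadratic form in the stacked noise, whose covariance is $\preceq\kappa\mathbf I$. Its matrix $Q$ is block diagonal over fibers. For entries $I,J$ at positions $i,j$ of a fiber, the corresponding block is
$$\frac{v_iv_j\,\Pi_{IJ}}{d_{-m}(n_{IJ}-1)},$$
where $\Pi_{IJ}$ is a centering projection of rank $n_{IJ}-1$. Summing squared Frobenius norms gives $\|Q\|_{\rm F}^2\lesssim1/(n_0d_{-m})$. Bounding each block by its norm gives $\|Q\|\lesssim1/(n_0d_{-m})$.

The Hanson–Wright inequality bounds the deviation by $C(\|Q\|_{\rm F}\sqrt u+\|Q\|u)$ with probability $1-2e^{-u}$. Take $u=3d_m+L$ and a $1/4$-net of size $9^{d_m}$. With probability $1-C/n$, for every $m$,
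$$\|\widehat\Sigma_m-\bar\Sigma_m\|^2\lesssim Ld_*^2/(dn_0).$$
Formula (2) is Lipschitz near $(\bar\Sigma_m)_m$, which proves the claim. ∎

**Lemma B.5.** *Let $P$ be a random coordinate projection, and let $v=Pv$ and $b=Pb$ be random vectors with $\|v\|\le\kappa^2$ and $\mathbb E\|b\|^2=\eta^2$. Suppose $(P,v,b)$ is independent of $\xi$, and put $x=P\xi+b$. From $N$ independent copies, let $\widehat K$ minimize $\sum_t\|P_tKv_t-\kappa^{-1}\langle x_t,v_t\rangle x_t\|^2$ over $\mathcal K_{\rm mat}$. For a fresh copy of $(P,v)$,*
$$\mathbb E\|P(\widehat K-\Sigma/\kappa)v\|^2\lesssim(1+\eta)\vartheta+\eta+\eta^2,\qquad\vartheta=\sqrt{L(d+d_*^2)/N}.$$

*Proof.* Put $f_t(y)=\|P_ty\|^2-2\kappa^{-1}\langle P_t\Sigma v_t,y\rangle$ and $F(K)=\mathbb Ef_1(Kv_1)$. Then $F(K)-F(\Sigma/\kappa)=\mathbb E\|P(K-\Sigma/\kappa)v\|^2$. The estimator minimizes
$$\widehat F(K)=\frac1N\sum_t\big\{\|P_tKv_t\|^2-2\kappa^{-1}\langle x_t,v_t\rangle\langle x_t,Kv_t\rangle\big\}.$$
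It therefore suffices to bound $\mathbb E\sup_K|\widehat F-F|$. The difference has three parts.

The first is $N^{-1}\sum_tf_t(Kv_t)-F(K)$. Each $f_t$ vanishes at zero and is $C$-Lipschitz on the ball of radius $\kappa^2$. Gaussian symmetrization and the Sudakov–Fernique inequality bound its expected supremum by $CN^{-1}\mathbb E\sup_K\sum_t\langle g_t,Kv_t\rangle$. By Theorem 4.1 this is $\lesssim\vartheta$.

The second is $-2/(\kappa N)$ times $Q_K(\xi,\xi)-\mathbb E_\xi Q_K(\xi,\xi)$, where
$$Q_K(\xi,\xi')=\sum_t\langle\xi_t',v_t\rangle\langle P_t\xi_t,Kv_t\rangle.$$
For an independent copy $\xi'$, put $u_\pm=(\xi\pm\xi')/\sqrt2$. Then
$$Q_K(\xi,\xi)-Q_K(\xi',\xi')=Q_K(u_+,u_-)+Q_K(u_-,u_+).$$
By Jensen's inequality, this part has expected supremum $\lesssim N^{-1}\mathbb E\sup_K|Q_K(\xi,\xi')|$. Theorem 4.1, applied conditionally to the vectors $\langle\xi_t',v_t\rangle v_t$, bounds it by $C\vartheta$.

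The third consists of the averages of
$$\langle b_t,v_t\rangle\langle P_t\xi_t,Kv_t\rangle,\qquad\langle\xi_t,v_t\rangle\langle b_t,Kv_t\rangle,\qquad\langle b_t,v_t\rangle\langle b_t,Kv_t\rangle,$$
each multiplied by $-2/\kappa$. Theorem 4.1 bounds the first by $C\eta\vartheta$. Since $\|K\|\le1$, the others contribute $C\eta$ and $C\eta^2$. ∎

**Lemma B.6.** *There is an estimator $\widehat\Sigma$ with spectrum in $[\kappa^{-1},\kappa]$ such that, with $S'=S\cap\Gamma$,*
$$\mathbb E\|(\widehat\Sigma-\Sigma)_{S'S'}\|^2\lesssim L(d+d_*^2)/n.$$
*Over $\mathcal H_0$, there is one for which this holds with $S'=S$ and right side $L(\mathrm{DF}+d_*^2)/n$.*

*Proof.* Condition on batch 1. The class $Y=1$ has mean $\nu=P_\Gamma(\mathcal M+\mathcal D/2)$ on $\Gamma$. The covariance bound in Lemma B.2 shows that $\|\nu-\widehat{\mathcal M}\|\le\kappa+nd$, except with probability $C/n$. Let $\Theta$ be a net of mesh $(nd)^{-2}$ in the product of this ball and the admissible Kronecker covariances, using the spectral norm for the latter. Covering each factor gives $\log|\Theta|\lesssim L(d+d_*^2)$. Over $\mathcal H_0$, cover the Tucker ball for $\nu$ instead, so that $\log|\Theta|\lesssim L(\mathrm{DF}+d_*^2)$.

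Let $\widehat\theta$ maximize over $\Theta$ the likelihood of the batch 3 observations with $Y=1$, restricted to $\Gamma$. Let $\theta_0=(\nu_0,\Sigma^0)$ be a net point nearest to the truth. By Pinsker's inequality, replacing the truth by $\theta_0$ changes the law of these data by at most $C/n$ in total variation. The loss is bounded, so we may assume that the data come from $\theta_0$.

For $\theta=(\nu',\Sigma')$, put $\lambda(\theta)=\mathbb E_S\|(\Sigma'-\Sigma^0)_{S'S'}\|^2$. Univariate normal laws with variances $a,b\in[\kappa^{-1},\kappa]$ have Hellinger affinity at most
$$\{2\sqrt{ab}/(a+b)\}^{1/2}\le1-c(a-b)^2.$$
Projection increases affinity. Projecting onto an extremal eigenvector of $(\Sigma'-\Sigma^0)_{S'S'}$ and averaging over $(S,Y)$ shows that one observation has affinity at most $1-c\lambda(\theta)$.

Markov's inequality for the square root of the likelihood ratio now gives $\mathbb P(\widehat\theta=\theta)\le e^{-cn\lambda(\theta)}$. Hence $\mathbb P\{\lambda(\widehat\theta)>x\}\le|\Theta|e^{-cnx}$, and integration proves the claim. ∎

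The next lemma is known. Part (i) is Theorem 4.1.1 of Tropp (2015). Its iteration in part (ii) goes back to Haagerup and Pisier (1993); see also Bandeira et al. (2025).

**Lemma B.7.** *Let $g,g'$ be independent standard Gaussian vectors.*

*(i) For fixed $n_1\times n_2$ matrices $Z_\alpha$,*
$$\mathbb E\Big\|\sum_\alpha g_\alpha Z_\alpha\Big\|\le\sqrt{2\log(n_1+n_2)}\,\max\Big\{\Big\|\sum_\alpha Z_\alpha Z_\alpha^\top\Big\|,\Big\|\sum_\alpha Z_\alpha^\top Z_\alpha\Big\|\Big\}^{1/2}.$$

*(ii) Given matrices $Z_{\alpha\beta}$, form four block matrices, called flattenings, by assigning each of $\alpha,\beta$ to the rows or to the columns. Suppose their dimensions are at most $p$ and their norms are at most $\tau$. Then $\mathbb E\|\sum g_\alpha g_\beta'Z_{\alpha\beta}\|\le8\tau\log(2p)$.*

*Proof of (ii).* The two square roots of variances in (i) are the norms of the horizontal and vertical concatenations of the coefficients. Apply (i) given $g'$ and bound the maximum by the sum. Then apply (i) to each concatenation. ∎

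The last two lemmas give the lower bounds. The first plays the role of the approximate triangle inequality of Cai and Zhang (2019). The second is a form of Assouad's lemma.

**Lemma B.8.** *Consider two admissible parameter values and a pattern $S$. Suppose a subspace $V$ of dimension at most four contains, for both values, $\mathcal D_S$, $\mathcal M_S$ and the range of $\Sigma_{SS}-\mathbf I$. Suppose also that one of the following holds:*

*(i) $\mathcal M_S=\mathcal M_S'=0$, $\|\mathcal B_S\|=\|\mathcal B_S'\|$ and $\tau=\|\mathcal B_S-\mathcal B_S'\|/2$;*

*(ii) $\mathcal B_S=\mathcal B_S'$, $\mathcal M_S'=-\mathcal M_S$, $\|\mathcal M_S\|\le1$ and $\tau=|\langle\mathcal B_S,\mathcal M_S\rangle|$.*

*Then every classifier satisfies $\mathcal E(\delta\mid S)+\mathcal E'(\delta\mid S)\ge c\tau^2$.*

*Proof.* Under both values, the component of $\mathcal X_S$ orthogonal to $V$ is standard Gaussian and independent of the label and of the component in $V$. The scores $\ell,\ell'$ depend only on the component in $V$. On the unit ball of $V$, both scores are bounded and both densities are at least $c$.

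Put $f=(\ell+\ell')/2$ and $g=(\ell-\ell')/2$. Wherever $\ell\ell'<0$, the classifier disagrees with one Bayes rule. By (10), the sum of the excess risks is at least
$$c\int_{x\in V,\ \|x\|\le1}(|g(x)|-|f(x)|)_+\,dx.$$
The function $f$ is linear with bounded gradient. In case (i), $g$ is linear, with gradient of norm $\tau$ orthogonal to that of $f$. In case (ii), $|g|\equiv\tau$. In both cases $\tau\le C$, and the part of the ball where $|f|\le\tau/4$ and $|g|\ge\tau/2$ has volume at least $c\tau$. ∎

**Lemma B.9.** *Let $\Omega\subset\{\pm1\}^q$ contain at least three quarters of the cube and index a family of models. Suppose neighbors in $\Omega$ have one-observation KL divergence at most $1/(2n)$. Suppose also that $\mathcal E_\omega(\delta)+\mathcal E_{\omega'}(\delta)\ge\alpha\,\mathrm{Ham}(\omega,\omega')$ for all $\delta,\omega,\omega'$, where $\mathrm{Ham}$ is Hamming distance. Then every procedure satisfies $\max_\omega\mathbb E_\omega\mathcal E_\omega(\widehat\delta)\ge\alpha q/16$.*

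*Proof.* Let $\widehat\omega$ minimize $\mathcal E_\omega(\widehat\delta)$ over $\Omega$. Then $\alpha\,\mathrm{Ham}(\widehat\omega,\omega)\le2\mathcal E_\omega(\widehat\delta)$. In each coordinate direction, at least $2^{q-2}$ edges have both ends in $\Omega$. On each such edge, Pinsker's inequality shows that the two error probabilities for that coordinate sum to at least $1/2$. Summing over edges and dividing by $|\Omega|\le2^q$ gives $\max_\omega\mathbb E_\omega\mathrm{Ham}(\widehat\omega,\omega)\ge q/8$. ∎
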